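# Generalized Hessians and strong regularity of spectral functions over Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F=f\circ\lambda$ be a spectral function over a Euclidean Jordan algebra. We prove two second-order transfer principles. The first is an exact formula for the generalized Hessian of $F$, that is, the limiting coderivative of $\partial F$. Its only hypothesis is that the graph of $\partial f$ is locally closed. We make it explicit for trace functions, symmetric cones and the $k$-th largest eigenvalue. The second concerns proper, lower semicontinuous, weakly convex $f$. The Aubin property and strong regularity are equivalent for all $C^1$ perturbations of $\partial F$ if and only if this holds for $\partial f$ at the points whose joint eigenvalues are distinct within each simple ideal. Multiple eigenvalues therefore never create an obstruction of their own. In particular, the equivalence holds for all Schatten norms and balls and for all lower semicontinuous weakly convex trace functions, at every stationary point and without cone reducibility.

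## 1 Introduction

Let $\mathcal E$ be a Euclidean Jordan algebra of rank $r$, such as the space $\mathcal S^r$ of real symmetric matrices, and let $\lambda(x)$ be the vector of eigenvalues of $x\in\mathcal E$. A permutation invariant function $f:\mathbb R^r\to\overline{\mathbb R}$ induces the *spectral function* $F=f\circ\lambda$. A *transfer principle* reduces a question about $F$ to a question about $f$.

At first order such a reduction is always available. Extending work of Lewis [Le99], Lourenço and Takeda [LT20] proved that the limiting subdifferential satisfies

$$
s\in\partial F(x)\iff x=\sum_i u_ic_i,\ \ s=\sum_i d_ic_i\ \text{ for a Jordan frame }[c_1,\dots,c_r]\text{ and some }d\in\partial f(u).\tag{1}
$$

One of their motivations was the composite problem

$$
\min_{x\in\mathcal E}\ \psi(x)+F(x),\tag{OPT}
$$

where $\psi$ is smooth and $F$ is, for instance, a Schatten norm, a barrier, a truncated nuclear norm or the rank. Formula (1) describes the stationary points of (OPT). To understand how they react to changes in the data, one studies the solutions of

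$$
q\in\Psi(x)+\partial F(x)\tag{GE}
$$

as $q$ varies, where $\Psi=\nabla\psi$ or, more generally, $\Psi$ is any $C^1$ map.

There are two basic notions of stability. The *Aubin property* says that the solution set moves locally in a Lipschitz way. It is decided by the generalized Hessian $\partial^2F$. *Strong regularity* also requires local uniqueness, and it is the usual hypothesis in the analysis of Newton-type methods. Dontchev and Rockafellar [DR96] discovered that the two notions coincide for variational inequalities over polyhedra. For general convex functions they differ.

This leads to two questions. Can $\partial^2F$ be computed from $f$? And does the equivalence of the two stability notions pass from $f$ to $F$? We answer both.

### 1.1 Previous works

Lewis and Sendov [LS01] computed the Hessian of a twice differentiable spectral function. In the nonsmooth case, generalized Hessians have been obtained for individual functions: the indicator of the second-order cone [OS08, YZ17], the indicator of the semidefinite cone [DSY14] and the nuclear norm [LP19]. For larger classes there are results on other second-order objects. These include Clarke Jacobians [DSST20], second subderivatives [MS25, DSW26] and minimal quadratic bundles [DSW25]. We are not aware of a general formula for $\partial^2F$, even over $\mathcal S^r$.

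Whether the theorem of [DR96] extends to conic programming was a long-standing question. At local minimizers it was settled for second-order cones in [CCSZ25] and for the semidefinite cone in [CCSZ24]. Ma and Sun [MaS25] then proved it for generalized equations over $C^2$-cone reducible sets. Their paper is the closest to our Section 5, and the use of topological degree for this question follows their lead. An example in which the equivalence fails appears in [KK02].

### 1.2 Contributions of this work

We view a pair $(u,d)$ as in (1) as $r$ points $(u_i,d_i)$ in the plane, the *joint eigenvalues* of $(x,s)$. Two of them *collide* if they are equal and belong to the same simple ideal of $\mathcal E$.

Our first contribution is a formula for $\partial^2F$, valid whenever the graph of $\partial f$ is locally closed (Theorem 12). It involves three kinds of data, all computed in $\mathbb R^r$: collision patterns, limiting directions between joint eigenvalues, and limits of regular normal cones. The generalized Hessian of $f$ alone is not enough (Example 13). As applications, we treat trace functions and the $k$-th largest eigenvalue (Theorem 15).

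Our second contribution is a transfer principle for the Dontchev–Rockafellar theorem (Theorem 20). For proper, lower semicontinuous, weakly convex $f$, the two stability notions agree everywhere for $F$ if and only if they agree for $f$ at points without collisions. A local version holds for prox-regular, subdifferentially continuous $f$. Nothing about the equivalence is assumed at collisions, and it can hold for $F$ while failing for $f$ (Example 23).

For the semidefinite cone, this reduces the known equivalence to the case of the nonnegative orthant. It also reaches beyond cone reducibility, to all Schatten norms and balls and to weakly convex trace functions that need not be piecewise smooth. For these functions our two results together give an exact criterion for strong regularity at any stationary point (Theorem 22).

Sections 2 and 3 collect tools from variational analysis, topology and Jordan algebras. Section 4 deals with generalized Hessians and Section 5 with strong regularity.

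## 2 Preliminaries

### 2.1 Notation

We write $\mathbb B(z,\rho)$ for a closed ball, $C^\circ$ for the polar of a cone and $\mathcal H^k$ for Hausdorff measure. Sequences are indexed by $\nu$. We call $g$ *weakly convex* if $g+\frac\sigma2\|\cdot\|^2$ is proper, lower semicontinuous and convex for some $\sigma$.

### 2.2 Generalized Hessians

We follow [RW98]. The tangent cone $T_M(z)$ consists of the limits of $(z^\nu-z)/\tau_\nu$ with $z^\nu\in M$ and $\tau_\nu\downarrow0$. The regular normal cone is $\hat N_M(z)=T_M(z)^\circ$. The limiting normal cone $N_M(z)$ consists of the limits of regular normals at points of $M$ tending to $z$.

For $s\in\partial g(x)$, Mordukhovich's *generalized Hessian* is

$$
\partial^2g(x|s)(h)=\{w\mid (w,-h)\in N_{\operatorname{gph}\partial g}(x,s)\}.
$$

Using $\hat N$ in place of $N$ defines $\hat\partial^2g$. We need the following known fact, see [Mo06, Theorem 1.6].

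**Lemma 1 (Approximate normals).** *Let $M$ be locally closed at $z$, let $z^\nu\to z$ in $M$ and let $\varepsilon_\nu\ge0$ tend to $0$. If $\langle y,v\rangle\le\varepsilon_\nu\|v\|$ for all $v\in T_M(z^\nu)$, then $y\in N_M(z)$.*

*Proof.* For large $\nu$ and small $\tau>0$, let $z^\nu+\tau v_\tau$ be a point of $M$ nearest to $z^\nu+\tau y$. Then $y-v_\tau$ is a regular normal at that point, and $\|v_\tau\|^2\le2\langle y,v_\tau\rangle$. So $v_\tau$ is bounded, and its cluster points as $\tau\downarrow0$ are tangent vectors of norm at most $2\varepsilon_\nu$. Taking $\tau=\tau_\nu$ small enough proves the claim. ∎

### 2.3 Regularity and strong regularity

Let $M$ be locally closed at $z$ and let $\Phi$ be a map that is Lipschitz near $z$. We say that $\Phi$ is *regular on $M$ at $z$*, with rate $c>0$, if

$$
\Phi(M\cap\mathbb B(z',\rho))\supseteq\mathbb B(\Phi(z'),c\rho)
$$

for all $z'\in M$ near $z$ and all $\rho\ge0$ below a fixed positive bound. If $\Phi$ is also injective on $M$ near $z$, it is *strongly regular*. In that case the inclusion gives

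$$
\|\Phi(z')-\Phi(z'')\|\ge c\|z'-z''\|\quad\text{for }z',z''\in M\text{ near }z.\tag{2}
$$

For $M=\operatorname{gph}\partial F$ and $\Phi(x,s)=\Psi(x)+s$, these two notions are the Aubin property and the strong regularity of (GE), see [RW98, Theorem 9.43].

**Lemma 2 (Perturbations).** *Suppose that $\Phi$ is regular on $M$ at $z$ with rate $c$, and that $\Phi'-\Phi$ is $c/3$-Lipschitz near $z$. Then $\Phi'$ is regular, and it is strongly regular if and only if $\Phi$ is.*

*Proof.* By the Lyusternik–Graves theorem [DR14, Section 3F], $\Phi'$ is regular with rate $c/2$. If either map is locally injective, then (2) shows that the other is too. ∎

**Definition 3 (DR property).** Let $X$ be a Euclidean space and let $M\subseteq X\times X$ be locally closed at $z$. We say that $M$ has the *Dontchev–Rockafellar (DR) property at $z$* if every map $(u,d)\mapsto\Psi(u)+d$, with $\Psi$ of class $C^1$, that is regular on $M$ at $z$ is strongly regular there. A function $g$ has the DR property at $z$ if $\operatorname{gph}\partial g$ does.

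**Lemma 4 (Free variables).** *Suppose that $M$ has the DR property at $z$. If a $C^1$ map $\Phi:\mathbb R^m\times X\times X\to\mathbb R^m\times X$ is regular on $\mathbb R^m\times M$ at $(p,z)$, then it is strongly regular there.*

*Proof.* By Lemma 2 we may replace $\Phi$ by any linear map close to its derivative. Choose one whose block in the variables $(p,d)$ is invertible. After composing with the inverse of that block, we have

$$
\Phi(p,u,d)=(p+A_1u,\ d+A_2u).
$$

The second component is regular on $M$, hence injective on $M$ near $z$. Therefore $\Phi$ is locally injective. ∎

In particular, the DR property is invariant under linear isomorphisms of $X\times X$.

### 2.4 Branch sets

A continuous map $H$ is *discrete* if its fibers consist of isolated points. For a discrete map between spaces of equal dimension, $i_H(y)$ denotes the local topological degree at $y$. The *branch set* $B_H$ consists of the points near which $H$ is not injective.

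**Theorem 5 (See [Ri93, Sections I.4 and III.5], [Vä66], [MRV71]).** *Let $\Omega\subseteq\mathbb R^n$ be open and connected, with $n\ge2$, and let $H:\Omega\to\mathbb R^n$ be continuous.*

1. *If $H$ is Lipschitz and $\det H'\ge c>0$ almost everywhere, then $H$ is open and discrete.*
2. *If $H$ is open and discrete, then its local degrees are nonzero and have a common sign. Moreover, $y\in B_H$ if and only if $|i_H(y)|\ge2$.*
3. *If $H$ is open and discrete and $B_H\ne\emptyset$, then $\mathcal H^{n-2}(H(B_H))>0$.*

Item 1 is a case of Reshetnyak's theorem on quasiregular maps. The maps it describes are those of bounded length distortion, studied by Martio and Väisälä [MV88].

## 3 Euclidean Jordan algebras

The facts recalled here can be found in [FK94, Chapters II–IV]. Let $\mathcal E$ have dimension $n$, rank $r$ and inner product $\operatorname{tr}(x\circ y)$. We write $e$ for its identity, $L_x$ for multiplication by $x$, and $x\succeq0$ if $x$ is a square.

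The algebra is a direct sum of simple ideals. We fix an order of these ideals and list every Jordan frame $\mathcal J=[c_1,\dots,c_r]$ ideal by ideal. Indices $i,j$ are *linked* if $c_i,c_j$ lie in the same ideal. Let $\mathcal P$ be the group of permutations that send each index to a linked one. The automorphisms that preserve every simple ideal form a compact Lie group $\mathcal K$ of isometries. It acts transitively on frames, and its Lie algebra consists of the derivations.

A frame gives the orthogonal Peirce decomposition

$$
\mathcal E=\bigoplus_i\mathbb Rc_i\oplus\bigoplus_{i<j}\mathcal E_{ij},\qquad \mathcal E_{ij}=\{a\mid c_i\circ a=c_j\circ a=a/2\},
$$

where $\mathcal E_{ij}\neq\{0\}$ exactly when $i,j$ are linked. The component of $h$ in $\mathcal E_{ij}$ is written $h_{ij}=h_{ji}$. For an index set $I$, put $e_I=\sum_{i\in I}c_i$, and let $h_I$ be the orthogonal projection of $h$ onto the subalgebra $\mathcal E_I=\{a\mid e_I\circ a=a\}$.

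### 3.1 Simultaneous diagonalization

As in [LT20], let

$$
\operatorname{Diag}(u,\mathcal J)=\sum_iu_ic_i,\qquad\operatorname{diag}(h,\mathcal J)=(\langle h,c_i\rangle)_{i=1}^r.
$$

Both maps are applied to pairs componentwise. For $z=(u,d)$ we put $z_i=(u_i,d_i)\in\mathbb R^2$.

The *collision pattern* $\pi(z)$ is the partition of $\{1,\dots,r\}$ in which $i,j$ share a block when they are linked and $z_i=z_j$. If all blocks are singletons, $z$ is *collision-free*. The same terms apply to a single vector in $\mathbb R^r$. Given a pattern $\pi$, let $[\mathcal J]_\pi$ be the set of frames that have the same sums $e_B$, $B\in\pi$, as $\mathcal J$. These frames lie in $\mathcal E_\pi=\bigoplus_{B\in\pi}\mathcal E_B$.

The next lemma uses the classical argument of Hoffman and Wielandt.

**Lemma 6 (Comparing two frames).** *For any frames $\mathcal J,\mathcal J'$ there are weights $p_P\ge0$, $P\in\mathcal P$, with sum one, such that*

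$$
\|\operatorname{Diag}(u,\mathcal J)-\operatorname{Diag}(u',\mathcal J')\|^2=\sum_{P}p_P\|u-Pu'\|^2\quad\text{for all }u,u'.\tag{3}
$$

*The same identity holds for pairs. Consequently, if $Z=\operatorname{Diag}(z,\mathcal J)$, then:*

1. *any $Z'=\operatorname{Diag}(z',\mathcal J')$ satisfies $\|z'-z\|\le\|Z'-Z\|$ after $z'$ and $\mathcal J'$ are reordered by a suitable element of $\mathcal P$;*
2. *$\operatorname{Diag}(z,\mathcal J')=Z$ if and only if $\mathcal J'\in[\mathcal J]_{\pi(z)}$.*

*Proof.* The matrix $(\langle c_i,c_j'\rangle)$ is doubly stochastic and vanishes at unlinked pairs. By Birkhoff's theorem it equals $\sum_{P\in\mathcal P}p_PP$. Expanding the squares gives (3), and item 1 follows.

If $\operatorname{Diag}(z,\mathcal J')=Z$, then every $P$ with $p_P>0$ fixes $z$, so it preserves each block of $\pi(z)$. Applying (3) with $u=u'$ equal to the indicator vector of a block shows that the block sums agree. The converse is clear. ∎

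### 3.2 Rotating a frame

For $a\in\mathcal E_{\rm off}:=\bigoplus_{i<j}\mathcal E_{ij}$, consider the derivation $D_a=4\sum_{i<j}[L_{a_{ij}},L_{c_i}]$. Its $(i,j)$ term sends $c_i$ to $a_{ij}$, sends $c_j$ to $-a_{ij}$ and annihilates the other idempotents. Write $\theta\otimes a=(\theta^1a,\theta^2a)$ for $\theta\in\mathbb R^2$. Then

$$
D_a\operatorname{Diag}(z,\mathcal J)=\sum_{i<j}(z_i-z_j)\otimes a_{ij}.\tag{4}
$$

**Lemma 7 (A chart of the frames).** *Every derivation agrees on $\mathcal J$ with exactly one $D_a$. Hence $a\mapsto\exp(D_a)\mathcal J$ is a chart of the manifold of frames near $\mathcal J$.*

*Proof.* A derivation $D$ satisfies $Dc_i=2c_i\circ Dc_i$, so $Dc_i\in\bigoplus_{j\ne i}\mathcal E_{ij}$. Since $De=0$, we have $(Dc_j)_{ij}=-(Dc_i)_{ij}$. Take $a_{ij}=(Dc_i)_{ij}$ for $i<j$. The frames form one orbit of $\mathcal K$, so the last assertion follows from the inverse function theorem. ∎

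### 3.3 Spectral functions and lifted graphs

The *lift* of a $\mathcal P$-invariant set $\Gamma\subseteq\mathbb R^r\times\mathbb R^r$ is the $\mathcal K$-invariant set

$$
\mathcal G=\{\operatorname{Diag}(z,\mathcal J)\mid z\in\Gamma,\ \mathcal J\text{ a frame}\}.
$$

If $\Gamma$ is locally closed at $z$, then $\mathcal G$ is locally closed at $\operatorname{Diag}(z,\mathcal J)$. This follows from item 1 of Lemma 6 and the compactness of the set of frames.

Formula (1), which holds for every symmetric $f$, says that $\operatorname{gph}\partial F$ is the lift of $\operatorname{gph}\partial f$.

## 4 Transfer principles for generalized Hessians

Throughout Sections 4 and 5, $\Gamma$ is $\mathcal P$-invariant, $\mathcal G$ is its lift, $z\in\Gamma$ and $Z=\operatorname{Diag}(z,\mathcal J)$.

**Definition 8 (Limiting configurations).** A triple $(\pi,\theta,C)$ is a *limiting configuration of $\Gamma$ at $z$* if there is a sequence $z^\nu\to z$ in $\Gamma$ such that:

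- $\pi(z^\nu)=\pi$ for all $\nu$;
- $\theta^\nu_{ij}:=(z_i^\nu-z_j^\nu)/\|z_i^\nu-z_j^\nu\|\to\theta_{ij}$ for all linked $i,j$ in different blocks of $\pi$;
- $\hat N_\Gamma(z^\nu)\to C$ in the Painlevé–Kuratowski sense.

Every sequence in $\Gamma$ tending to $z$ has a subsequence of this kind [RW98, Theorem 4.18]. So $N_\Gamma(z)$ is the union of the cones $C$.

Our goal is to describe the normals $Y=(w,-h)$ to $\mathcal G$ by the conditions

$$
\begin{aligned}
&\theta^1_{ij}\,w_{ij}=\theta^2_{ij}\,h_{ij}&&\text{for all linked }i,j\text{ in different blocks of }\pi,\\
&\operatorname{diag}(Y,\mathcal J')\in C&&\text{for all }\mathcal J'\in[\mathcal J]_\pi.
\end{aligned}\tag{Hess}
$$

### 4.1 Tangents and regular normals

**Proposition 9 (The tangent cone of a lift).** *The cone $T_{\mathcal G}(Z)$ consists of the sums*

$$
\sum_{i<j}(z_i-z_j)\otimes a_{ij}+\operatorname{Diag}(v,\mathcal J'),\qquad a\in\mathcal E_{\rm off},\ \ v\in T_\Gamma(z),\ \ \mathcal J'\in[\mathcal J]_{\pi(z)},\tag{5}
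$$

*and the two terms are orthogonal. Hence $Y=(w,-h)$ belongs to $\hat N_{\mathcal G}(Z)$ if and only if*

$$
\begin{aligned}
&(u_i-u_j)w_{ij}=(d_i-d_j)h_{ij}&&\text{for all }i<j,\\
&\operatorname{diag}(Y,\mathcal J')\in\hat N_\Gamma(z)&&\text{for all }\mathcal J'\in[\mathcal J]_{\pi(z)}.
\end{aligned}\tag{6}
$$

*Proof.* Let $z+\tau_\nu v^\nu\in\Gamma$ with $v^\nu\to v$ and $\tau_\nu\downarrow0$. The points $\exp(\tau_\nu D_a)\operatorname{Diag}(z+\tau_\nu v^\nu,\mathcal J')$ lie in $\mathcal G$. By (4), their difference quotients at $Z$ tend to (5).

Conversely, let $(Z^\nu-Z)/\tau_\nu\to X$ with $Z^\nu\in\mathcal G$. By Lemma 6, we can write $Z^\nu=\operatorname{Diag}(z^\nu,\mathcal J^\nu)$ with $z^\nu\in\Gamma$ and $\|z^\nu-z\|\le\|Z^\nu-Z\|$. Along a subsequence, $(z^\nu-z)/\tau_\nu\to v\in T_\Gamma(z)$ and $\mathcal J^\nu\to\mathcal J'\in[\mathcal J]_{\pi(z)}$. Then

$$
\frac{\operatorname{Diag}(z,\mathcal J^\nu)-Z}{\tau_\nu}\to X-\operatorname{Diag}(v,\mathcal J').
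$$

The limit is tangent to the orbit $\mathcal KZ$, which is a compact embedded manifold. By Lemma 7 it equals $D_aZ$ for some $a$, which proves (5).

The components of the first term of (5) are orthogonal to $\mathcal E_{\pi(z)}$, and those of the second lie in it. Taking polars gives (6). ∎

### 4.2 The easy inclusion

**Proposition 10.** *If $Y\in N_{\mathcal G}(Z)$, then (Hess) holds for some frame $\mathcal J$ with $Z=\operatorname{Diag}(z,\mathcal J)$ and some limiting configuration at $z$.*

*Proof.* Take $Z^\nu\to Z$ and $Y^\nu\to Y$ with $Y^\nu\in\hat N_{\mathcal G}(Z^\nu)$. Write $Z^\nu=\operatorname{Diag}(z^\nu,\mathcal J^\nu)$ with $z^\nu\to z$. The group $\mathcal K$ is compact and transitive on frames. So, along a subsequence, $\mathcal J^\nu=A_\nu\mathcal J$ for one frame $\mathcal J$ and automorphisms $A_\nu$ tending to the identity.

Replacing $Z^\nu$ and $Y^\nu$ by their images under $A_\nu^{-1}$, we may assume that $\mathcal J^\nu=\mathcal J$. Pass to a further subsequence that generates a limiting configuration, and take limits in (6) after dividing its first line by $\|z_i^\nu-z_j^\nu\|$. ∎

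### 4.3 The hard inclusion

For the converse, one would like to approximate $Y$ by regular normals at $\operatorname{Diag}(z^\nu,\mathcal J)$. However, (6) imposes one constraint for each frame, and set convergence does not commute with intersections. We avoid this obstacle by observing that each tangent vector in (5) uses only one frame.

**Proposition 11.** *Let $\Gamma$ be locally closed at $z$. If $Y$ satisfies (Hess) for some limiting configuration at $z$, then $Y\in N_{\mathcal G}(Z)$.*

*Proof.* Let $z^\nu$ generate $(\pi,\theta,C)$ and put $Z^\nu=\operatorname{Diag}(z^\nu,\mathcal J)$. Define

$$
\varepsilon_\nu=\|Y\|\max_{i,j}\|\theta_{ij}^\nu-\theta_{ij}\|+\max_{\mathcal J'\in[\mathcal J]_\pi}\operatorname{dist}\big(\operatorname{diag}(Y,\mathcal J'),\hat N_\Gamma(z^\nu)\big),
$$

where an empty maximum is zero. The distance functions are $1$-Lipschitz and tend to zero pointwise on $C$, hence uniformly on its compact subsets. So $\varepsilon_\nu\to0$.

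By Proposition 9, any $X\in T_{\mathcal G}(Z^\nu)$ is an orthogonal sum

$$
X=\sum\theta^\nu_{ij}\otimes a_{ij}+\operatorname{Diag}(v,\mathcal J'),
$$

where the sum runs over linked $i<j$ in different blocks, $v\in T_\Gamma(z^\nu)$ and $\mathcal J'\in[\mathcal J]_\pi$. Thus $\|X\|^2=\sum\|a_{ij}\|^2+\|v\|^2$. The first line of (Hess) gives

$$
\langle Y,X\rangle=\sum\langle Y,(\theta_{ij}^\nu-\theta_{ij})\otimes a_{ij}\rangle+\langle\operatorname{diag}(Y,\mathcal J'),v\rangle\le\varepsilon_\nu\|X\|.
$$

Now apply Lemma 1. ∎

### 4.4 Main result

**Theorem 12 (Generalized Hessians of spectral functions).** *Let $F$ be induced by a symmetric function $f:\mathbb R^r\to\overline{\mathbb R}$. Let $(x,s)=\operatorname{Diag}(z,\mathcal J_0)$ with $z\in\Gamma=\operatorname{gph}\partial f$.*

1. *We have $w\in\hat\partial^2F(x|s)(h)$ if and only if (6) holds for the frame $\mathcal J_0$.*
2. *Suppose that $\Gamma$ is locally closed at $z$. Then $w\in\partial^2F(x|s)(h)$ if and only if (Hess) holds for some $\mathcal J\in[\mathcal J_0]_{\pi(z)}$ and some limiting configuration of $\Gamma$ at $z$.*

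*Proof.* Combine (1), Lemma 6 and Propositions 9, 10 and 11. ∎

The graph of $\partial f$ is closed when $f$ is finite and continuous, when it is weakly convex, and when it is the indicator of a closed set. It is also closed when $f$ counts nonzero entries, since it then equals $\{(u,d)\mid u_id_i=0\ \forall i\}$. So the theorem covers all four model regularizers in the introduction of [LT20].

**Example 13 ($\partial^2f$ does not determine $\partial^2F$).** On $\mathcal S^2$, take $f(u)=\phi(u_1-u_2)$, where $\phi$ is even and $C^{1,1}$. For small $t\ne0$, let

$$
\phi''(t)=2+\sin(1/|t|)\qquad\text{or}\qquad\phi''(t)=2+\sin\log\log(1/|t|).
$$

In both cases $\partial^2\phi(0|0)(\eta)=[1,3]\eta$, so $\partial^2f(0|0)$ is the same.

When $t=u_1-u_2\neq0$, formula (6) multiplies the traceless diagonal part of $h$ by $2\phi''(t)$ and multiplies $h_{12}$ by $2\phi'(t)/t$. In the second case the difference between these factors tends to zero, and at $t=0$ formula (6) forces $w=0$. So every $w\in\partial^2F(0|0)(h)$ is a multiple of the traceless part of $h$. In the first case this is false, because $\phi'(t)/t\to2$ while $\phi''$ oscillates.

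### 4.5 Trace functions

Let $F(x)=\operatorname{tr}\varphi(x)=\sum_i\varphi(\lambda_i(x))$, where $\varphi$ is proper and lower semicontinuous and $\gamma=\operatorname{gph}\partial\varphi$ is closed. Then $\Gamma=\gamma^r$. Each cone $C$ is a product of closed convex planar cones, with the same factor $C_B$ for all indices in a block $B$.

An element of $\mathcal E_B$ has nonpositive diagonal in every frame exactly when it is $\preceq0$. So the second line of (Hess) becomes

$$
\alpha\,w_B\preceq\beta\,h_B\quad\text{for all }B\in\pi\text{ and all generators }(\alpha,\beta)\text{ of }C_B^\circ.
$$

This is a finite system, because closed convex planar cones are finitely generated.

**Example 14 (Symmetric cones).** Let $F$ be the indicator of the cone of squares, so that $\gamma=\{(\max(\tau,0),\min(\tau,0))\mid\tau\in\mathbb R\}$. Write $x+s=\operatorname{Diag}(t,\mathcal J)$. Consider sequences $t^\nu\to t$ whose sets $I_+,I_0,I_-$ of positive, zero and negative entries are constant, and for which $\alpha_{ij}=\lim t_i^\nu/(t_i^\nu-t_j^\nu)$ exists for $i\in I_+$ and $j\in I_-$.

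Then $w\in\partial^2F(x|s)(h)$ if and only if, for some such frame and sequence,

$$
w_{I_+\cup I_0}=w_{I_0}\preceq0,\qquad h_{I_-\cup I_0}=h_{I_0}\preceq0,\qquad\alpha_{ij}w_{ij}=(1-\alpha_{ij})h_{ij}.
$$

This extends the formulae of [DSY14, YZ17] to all symmetric cones.

### 4.6 The $k$-th largest eigenvalue function

Let $f_k(u)$ be the $k$-th largest entry of $u$. Given $(u,d)$, let $I_+$ and $I_-$ be the sets of indices where $u_i>f_k(u)$ and $u_i<f_k(u)$. Split the remaining indices into $S$, where $d_i\ne0$, and $I_0$, where $d_i=0$. We call $(I_+,S,I_0,I_-)$ the *type* of $(u,d)$.

By [Le99, Theorem 9], $d\in\partial f_k(u)$ if and only if $d$ is a probability vector supported on $S$ and $|I_+|+|I_0|\ge k-1$.

**Theorem 15 (Generalized Hessian of $\lambda_k$).** *Let $(x,s)=\operatorname{Diag}(z,\mathcal J_0)$ with $z\in\operatorname{gph}\partial f_k$. Then $w\in\partial^2\lambda_k(x|s)(h)$ if and only if there are a frame $\mathcal J\in[\mathcal J_0]_{\pi(z)}$, a number $\eta$ and a sequence $z^\nu\to z$ in $\operatorname{gph}\partial f_k$ of constant type $(I_+,S,I_0,I_-)$ such that:*

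1. *$\operatorname{tr}w=0$, $\ w_{I_+\cup I_0\cup I_-}=w_{I_0}$ and $(h-\eta e)_{S\cup I_0}=(h-\eta e)_{I_0}$;*
2. *for $i\in S$ and $j\in I_+\cup I_-$, the direction of $(u_i^\nu-u_j^\nu,d_i^\nu)$ tends to a unit vector $\theta_{ij}$ with $\theta^1_{ij}w_{ij}=\theta^2_{ij}h_{ij}$;*
3. *if $|I_+|<k-1$, then $w_{I_0}\preceq0$;*
4. *if $|I_+|+|I_0|>k-1$, then $w_{I_0}\succeq0$ and $(h-\eta e)_{I_0}\succeq0$.*

*Proof.* Consider a point of the given type and put $m=k-1-|I_+|$, so that $0\le m\le|I_0|$. At nearby points of the graph, the entries $u_i$ with $i\in S$ share a value $\tau$. Some $m$ indices of $I_0$ satisfy $u_i\ge\tau$ and $d_i=0$. The other indices of $I_0$ satisfy $u_i\le\tau$, $d_i\ge0$ and $(u_i-\tau)d_i=0$.

The convex hull of the tangent cone is therefore generated by the following moves:

- changing one $u_j$ with $j\in I_+\cup I_-$, shifting all of $u$, or moving weight of $d$ within $S$, each in both directions;
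- if $m>0$, raising one $u_i$ with $i\in I_0$;
- if $m<|I_0|$, lowering one $u_i$ with $i\in I_0$, or moving weight of $d$ from $S$ to $i$.

So the regular normal cone depends only on the type. We now impose it in every frame of $[\mathcal J]_\pi$. This gives $\operatorname{tr}w=0$ and items 3 and 4. It also gives $w_B=0$ for blocks $B\subseteq I_+\cup I_-$ and $h_B=\eta e_B$ for blocks $B\subseteq S$, where $\eta=\operatorname{tr}h_S/|S|$.

It remains to read the first line of (Hess). For $i,j$ outside $S$, the direction $\theta_{ij}$ is horizontal, and the condition is $w_{ij}=0$. For $i,j\in S\cup I_0$, it is vertical, and the condition is $h_{ij}=0$. Together with the block conditions, this is item 1. The remaining pairs give item 2. Theorem 12 completes the proof. ∎

## 5 Strong regularity of spectral functions

We first outline the strategy. Away from collisions, $\mathcal G$ is locally the product of $\Gamma$ and a smooth manifold, so the DR property transfers directly. Near a collision, we represent (GE) by a Lipschitz open map of $\mathcal E$, which can then branch only at elements with a repeated eigenvalue. Theorem 5 excludes branching confined to codimension three or more. What remains is a double eigenvalue in a real $2\times2$ block, which has codimension exactly two. We settle that case by showing that the map sends the surrounding circles to ellipses.

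### 5.1 Points without collisions

**Proposition 16.** *Let $z$ be collision-free and let $\Gamma$ be locally closed at $z$. Then $\mathcal G$ has the DR property at $Z$ if and only if $\Gamma$ has it at $z$.*

*Proof.* Define $\Xi:\mathcal E_{\rm off}\times\mathbb R^{2r}\to\mathcal E^2$ by $\Xi(a,z')=\exp(D_a)\operatorname{Diag}(z',\mathcal J)$. By (4), its derivative at $(0,z)$ is injective. So $\Xi$ is locally an embedding and has a $C^1$ left inverse $R$ defined near $Z$.

If $Z^\nu\to Z$ in $\mathcal G$, Lemma 6 gives $Z^\nu=\operatorname{Diag}(z^\nu,\mathcal J^\nu)$ with $z^\nu\to z$. Also $\mathcal J^\nu\to\mathcal J$, because $[\mathcal J]_{\pi(z)}=\{\mathcal J\}$. By Lemma 7, $\Xi$ is therefore a bi-Lipschitz map from a neighborhood of $(0,z)$ in $\mathcal E_{\rm off}\times\Gamma$ onto a neighborhood of $Z$ in $\mathcal G$.

If $\Gamma$ has the DR property and a $C^1$ map $\Phi:\mathcal E^2\to\mathcal E$ is regular on $\mathcal G$, apply Lemma 4 to $\Phi\circ\Xi$. If $\mathcal G$ has the property and a $C^1$ map $\phi:\mathbb R^{2r}\to\mathbb R^r$ is regular on $\Gamma$, apply Lemma 4 to $(\mathrm{id}\times\phi)\circ R$. ∎

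### 5.2 A Lipschitz parametrization

At collisions we use the following condition:

$$
\text{for some }\sigma\in\mathbb R,\text{ the map }\ell(u,d)=d+\sigma u\text{ is strongly regular on }\Gamma\text{ at }z.\tag{L}
$$

For $\Gamma=\operatorname{gph}\partial f$, it holds everywhere if $f$ is weakly convex, by Minty's theorem. More generally, it holds at $(u,d)$ if $f$ is prox-regular and subdifferentially continuous at $u$ for $d$, see [PR96, Section 4].

**Lemma 17 (Lifting the resolvent).** *Assume (L). The number $\sigma$ can be chosen so that the following holds. Let $t=\ell(z)$ and let $g$ be the local inverse of $\ell|_\Gamma$. For small $\delta>0$, the formula*

$$
G(\operatorname{Diag}(t',\mathcal J'))=\operatorname{Diag}(g(t'),\mathcal J'),\qquad\|t'-t\|<\delta,\tag{7}
$$

*defines a Lipschitz map. It restricts to a bi-Lipschitz map from a neighborhood of $\ell(Z)$ in $\mathcal E$ onto a neighborhood of $Z$ in $\mathcal G$.*

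*Proof.* By Lemma 2 we may perturb $\sigma$ so that $t_i=t_j$ implies $z_i=z_j$. Then any $P\in\mathcal P$ that fixes $t$ also fixes $z$, and local injectivity of $\ell|_\Gamma$ gives $Pg(t')=g(Pt')$. For every other $P$, the quantity $\|t'-Pt''\|$ is bounded away from zero when $t',t''$ are close to $t$. Hence there is a constant $\kappa$ such that

$$
\|g(t')-Pg(t'')\|\le\kappa\|t'-Pt''\|\quad\text{for all }P\in\mathcal P\text{ and all }t',t''\text{ near }t.
$$

Squaring and averaging with the weights in (3) shows that $G$ is well defined and $\kappa$-Lipschitz.

By (3) and the spectral theorem, the domain of $G$ contains the open ball of radius $\delta$ about $\ell(Z)$. Clearly $G$ takes values in $\mathcal G$ and $\ell\circ G$ is the identity. Finally, every $Z'\in\mathcal G$ near $Z$ equals $\operatorname{Diag}(z',\mathcal J')$ with $z'\in\Gamma$ near $z$. Then $z'=g(\ell(z'))$, so $Z'=G(\ell(Z'))$. ∎

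### 5.3 Collisions do not create branching

The map $(\xi,\rho e^{i\omega})\mapsto(\xi,\rho e^{2i\omega})$ is Lipschitz and regular, and it branches along a subspace of codimension two. The next lemma gives a condition that rules out such behavior.

**Lemma 18 (Maps that are affine on circles).** *Let $n\ge3$ and let $\Omega\subseteq\mathbb R^{n-2}\times\mathbb R^2$ be an open ball centered at the origin. Let $H:\Omega\to\mathbb R^n$ be Lipschitz, discrete and regular at every point. Suppose that, on each circle $\{(\xi,v)\mid\|v\|=\rho\}\subseteq\Omega$ with $\xi$ fixed, $H$ agrees with an affine function of $v$. Then $\{\xi\mid(\xi,0)\in B_H\}$ has Lebesgue measure zero.*

*Proof.* By Theorem 5, after a reflection of the target, all local degrees are positive. Additivity of the degree then shows that $i_H$ is upper semicontinuous.

Suppose that the conclusion fails. Then the Borel set $E=\{\xi\mid i_H(\xi,0)=m\}$ has positive measure for some $m\ge2$. By the theorems of Lebesgue and Rademacher, $E$ contains a density point at which $H(\cdot,0)$ is differentiable. After translations, this point is $0$ and $H(0)=0$. Let $T$ be the derivative of $H(\cdot,0)$ at $0$. Let $\kappa$ be a Lipschitz constant of $H$ and let $c$ be a rate of regularity at $0$.

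*Step 1: points of $E$ are alone in their fibers.* Choose an open ball $U$ about $0$ whose closure contains no other zero of $H$. For every $q$ near $0$, the local degrees of the preimages of $q$ in $U$ add up to $m$. So, for small $\xi'\in E$, the point $(\xi',0)$ is the only preimage of $H(\xi',0)$ in $U$. Regularity now gives

$$
\|H(y)-H(\xi',0)\|\ge c\,\|y-(\xi',0)\|\quad\text{for all small }y\text{ and all small }\xi'\in E.\tag{8}
$$

Taking $\xi'=0$ shows that $\|T\xi\|\ge c\|\xi\|$. Hence $(\operatorname{im}T)^\perp$ is a plane. Let $Q$ be the orthogonal projection onto it.

*Step 2: a lower bound for $QH$.* Put $R=2\kappa/c$ and consider the cylinder

$$
U_\rho=\{(\xi,v)\mid\|\xi\|<R\rho,\ \|v\|<\rho\}.
$$

For $y=(\xi,v)$ in its closure, write $(I-Q)H(y)=T\eta$, so that $\|\eta\|=O(\rho)$. Since $0$ is a density point of $E$, there is $\xi'\in E$ with $\|\xi'-\eta\|=o(\rho)$. Then $H(\xi',0)=T\eta+o(\rho)$, and (8) yields

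$$
\|QH(\xi,v)\|=\|H(y)-T\eta\|\ge c\|v\|-o(\rho),\tag{9}
$$

uniformly on the closure of $U_\rho$ as $\rho\downarrow0$.

*Step 3: the degree.* For $\tau\in[0,1]$, let

$$
H_\tau(\xi,v)=T\xi+(1-\tau)(I-Q)\big(H(\xi,v)-T\xi\big)+QH\big((1-\tau)\xi,v\big).
$$

Fix a small $\rho$. Where $\|v\|=\rho$, we have $QH_\tau\neq0$ by (9). Where $\|\xi\|=R\rho$, we have

$$
\|(I-Q)H_\tau\|\ge cR\rho-\kappa\rho-o(\rho)>0.
$$

So $H_\tau$ never vanishes on $\partial U_\rho$. Since $H_0=H$, we get $\deg(H_1,U_\rho,0)=m$.

On the other hand, $H_1(\xi,v)=T\xi+QH(0,v)$ is a product map. Up to sign, its degree is the winding number about $0$ of $v\mapsto QH(0,v)$ on the circle $\|v\|=\rho$. This curve is an affine image of a circle, so its winding number is $0$ or $\pm1$. This contradicts $m\ge2$. ∎

**Proposition 19 (Removing the collisions).** *Assume (L), and suppose that $\Gamma$ has the DR property at all of its collision-free points near $z$. Then $\mathcal G$ has the DR property at $Z$.*

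*Proof.* If no two distinct indices are linked, Proposition 16 applies. So we may assume that $n\ge3$. Let $\Phi(x,s)=\Psi(x)+s$ be regular on $\mathcal G$ at $Z$. By Lemma 2 we may take $\Phi$ linear.

Let $G$ be as in Lemma 17. On a small open ball $\Omega$ about $\ell(Z)$, the map $H=\Phi\circ G$ is Lipschitz and is regular at every point with a common rate $c$. It suffices to prove that $B_H=\emptyset$.

Let $\Sigma\subseteq\mathcal E$ be the closed set of elements that have a repeated eigenvalue within some simple ideal. If $t'$ is collision-free, then so is $g(t')$, because $t'=\ell(g(t'))$. By the hypothesis and Proposition 16, we therefore have $B_H\subseteq\Sigma$.

*Step 1: the size of $\Sigma$.* An element with pattern $\pi$ has the form $\sum_{B\in\pi}\tau_Be_B$. By Lemma 7, the tuples $(e_B)_{B\in\pi}$ form a $\mathcal K$-orbit of dimension $n-\dim\mathcal E_\pi$. So these elements lie in a smooth image of a manifold of dimension

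$$
n-\sum_{B\in\pi}(\dim\mathcal E_B-1).
$$

A block $\{i,j\}$ contributes $1+\dim\mathcal E_{ij}\ge2$ to the sum, and a larger block contributes at least $5$. Thus $\mathcal H^{n-1}(\Sigma)=0$, and so $\Omega\setminus\Sigma$ is connected.

Let $\Sigma_2$ consist of the elements whose only nonsingleton block is a pair $\{i,j\}$ with $\dim\mathcal E_{ij}=1$. The same count gives

$$
\mathcal H^{n-2}(\Sigma\setminus\Sigma_2)=0.\tag{10}
$$

*Step 2: $H$ is discrete.* On the connected set $\Omega\setminus\Sigma$, the map $H$ is a local homeomorphism, so its local degree is constant there. After a reflection of the target, this degree is $1$. At a point of differentiability, regularity forces all singular values of $H'$ to be at least $c$, and the sign of $\det H'$ is the local degree. Hence $\det H'\ge c^n$ almost everywhere. By Theorem 5, $H$ is open and discrete.

*Step 3: the set $\Sigma_2$.* Let $y^0=\operatorname{Diag}(t^0,[c_1,\dots,c_r])$ be a point of $\Omega\cap\Sigma_2$, with $\|t^0-t\|<\delta$. Call its colliding indices $1$ and $2$, and put $\pi=\pi(t^0)$. Then $\mathcal E_\pi=\mathcal A\oplus V$, where $\mathcal A$ is spanned by the $e_B$ and $V$ is the plane of traceless elements of $\mathcal E_{\{1,2\}}$. By (4), the map

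$$
\chi(a,b,v)=\exp(D_a)(y^0+b+v),\qquad a\in\mathcal E_\pi^\perp,\ \ b\in\mathcal A,\ \ v\in V,
$$

is a chart near $y^0$. In it, $\Sigma$ is given by $v=0$.

Fix $\xi=(a,b)$ and $\rho>0$. If $\|v\|=\rho$, then $v$ has eigenvalues $\pm\rho/\sqrt2$ in $\mathcal E_{\{1,2\}}$, with idempotents

$$
c_\pm(v)=\tfrac12(c_1+c_2)\pm\frac{v}{\sqrt2\,\rho}.
$$

So $y^0+b+v=\operatorname{Diag}(t',\mathcal J_v)$, where $\mathcal J_v=[c_+(v),c_-(v),c_3,\dots,c_r]$ and $t'$ depends only on $b$ and $\rho$. By (7),

$$
H(\chi(\xi,v))=\Phi\big(\exp(D_a)\operatorname{Diag}(g(t'),\mathcal J_v)\big),
$$

which is affine in $v$ on the circle $\|v\|=\rho$. Lemma 18 therefore applies to $H\circ\chi$. Countably many such charts cover $\Omega\cap\Sigma_2$, so $\mathcal H^{n-2}(B_H\cap\Sigma_2)=0$.

Together with (10), this gives $\mathcal H^{n-2}(B_H)=0$. Since $H$ is Lipschitz, $\mathcal H^{n-2}(H(B_H))=0$. Item 3 of Theorem 5 now shows that $B_H$ is empty. ∎

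### 5.4 Main results

**Theorem 20 (Transfer principle for the DR property).** *Let $F$ be the spectral function induced by a symmetric function $f$.*

1. *Let $f$ be prox-regular and subdifferentially continuous at $u$ for $d\in\partial f(u)$. Suppose that $f$ has the DR property at all collision-free points of $\operatorname{gph}\partial f$ near $(u,d)$. Then $F$ has it at $\operatorname{Diag}((u,d),\mathcal J)$ for every frame $\mathcal J$.*
2. *Let $f$ be weakly convex. Then $F$ has the DR property at every point of $\operatorname{gph}\partial F$ if and only if $f$ has it at every collision-free point of $\operatorname{gph}\partial f$.*

*Proof.* Condition (L) holds in both cases. Combine (1) with Propositions 16 and 19. ∎

To apply the theorem, we need sets in $\mathbb R^r\times\mathbb R^r$ with the DR property. The next result does not require symmetry.

**Proposition 21 (The vector case).** *A set $M\subseteq\mathbb R^r\times\mathbb R^r$ has the DR property at $z$ in each of the following cases.*

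1. *Near $z$, $M$ is a $C^1$ manifold of dimension $r$, or the graph of the normal cone map of a convex polyhedron.*
2. *$M$ is the graph of the subdifferential of $\sum_i\varphi_i(u_i)$, with each $\varphi_i$ weakly convex.*
3. *$M$ is definable in an o-minimal structure, $M$ satisfies (L) at $z$, and $T_M(z)$ has the DR property at $0$.*

*Proof.* Item 1 follows from the inverse function theorem and from [DR96]. In the other cases, let $\Phi$ be linear and regular on $M$ at $z$. Put $H=\Phi\circ g$, where $g$ is the local inverse of $\ell|_M$. We must show that $H$ is injective near $\ell(z)$.

*Item 2.* Here $H(t)=\sum_i(t_iA_i+g_i(t_i)B_i)$, with vectors $A_i,B_i\in\mathbb R^r$ and scalar Lipschitz functions $g_i$. It is regular at every point of an open box $\prod_iI_i$ about $\ell(z)$. Let $E_i\subseteq I_i$ be the set where $g_i$ is differentiable, and put

$$
\Delta(a)=\det[A_1+a_1B_1,\dots,A_r+a_rB_r].
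$$

By regularity, $\Delta(g_1'(t_1),\dots,g_r'(t_r))\ne0$ on $\prod_iE_i$. We claim that its sign is constant.

Fix $i$, and fix $t_j\in E_j$ for $j\ne i$. Let $\mu$ be the nonzero linear functional obtained by leaving the $i$-th column of this determinant free. Suppose that $\beta(\tau)=\mu(\tau A_i+g_i(\tau)B_i)$ had a local maximum at some $t_i\in I_i$. Then $\mu(H(t'))\le\mu(H(t))+o(\|t'-t\|)$, contradicting regularity. Local minima are excluded in the same way. So $\beta$ is monotone, and $\beta'$ has one sign on $E_i$. Changing one coordinate at a time proves the claim.

For $t,t'$ in the box, we have $H(t)-H(t')=\sum_i(t_i-t_i')(A_i+a_iB_i)$. Here $a_i$ is the mean of $g_i'$ between $t_i$ and $t_i'$, or any value of $g_i'$ if $t_i=t_i'$. Since $\Delta$ is affine in each variable, $\Delta(a)$ is an average of nonzero numbers of one sign. Hence $H$ is injective.

*Item 3.* We may assume that $r\ge2$, because a continuous open map on an interval is injective. Put $t=\ell(z)$. A definable Lipschitz map is directionally differentiable, so $g(t+v)=z+\dot g(v)+o(\|v\|)$. The map $\dot g$ is a positively homogeneous bi-Lipschitz parametrization of $T_M(z)$, with inverse $\ell$.

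The map $\dot H=\Phi\circ\dot g$ is a locally uniform limit of rescalings of $H$, so it is regular by compactness of closed balls. By hypothesis and homogeneity, $\dot H$ is injective. It follows that $H$ has local degree $\pm1$ at $t$.

By definability, the finite fibers of $H$ have at most $N$ points for some $N$, and the values with infinite fibers form a set with empty interior [vdD98]. If one fiber had $N+1$ points, openness would give at least $N+1$ points in all nearby fibers, which is impossible. So $H$ is discrete, and item 2 of Theorem 5 shows that it is injective near $t$. ∎

**Theorem 22 (An exact criterion for strong regularity).** *Let $F$ be one of the following:*

- *$\operatorname{tr}\varphi$, with $\varphi$ weakly convex;*
- *a Schatten norm $\|\lambda(\cdot)\|_p$ with $1\le p\le\infty$, or the indicator of its unit ball;*
- *the indicator of $\lambda^{-1}(Q)$, with $Q$ a nonempty symmetric convex polyhedron.*

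*Let $\Psi$ be $C^1$ and let $s=q-\Psi(x)\in\partial F(x)$. The following are equivalent.*

1. *(GE) is strongly regular at $(q,x)$.*
2. *(GE) has the Aubin property at $(q,x)$.*
3. *No $h\ne0$ satisfies $-\Psi'(x)^*h\in\partial^2F(x|s)(h)$, where $\partial^2F$ is given by Theorem 12.*

*Proof.* Items 2 and 3 are equivalent by the Mordukhovich criterion [RW98, Theorem 9.43]. By Theorem 20, it remains to check the DR property of $f$. Proposition 21 covers trace functions and polyhedra directly.

Let $B$ be the unit ball of the norm dual to $\|\cdot\|_p$. Then $\operatorname{gph}\partial\|\cdot\|_p=\{(u,d)\mid u\in N_B(d)\}$. Exchanging $u$ and $d$ preserves the DR property, so it suffices to treat this graph. For $p\in\{1,\infty\}$, the ball $B$ is a polyhedron.

Let $1<p<\infty$. Where $u\ne0$, the graph is a $C^1$ manifold: for $p\ge2$ the norm is $C^2$ there, and for $p\le2$ the boundary of $B$ is $C^2$. Where $d\in\operatorname{int}B$, the graph is locally affine.

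At the remaining points, $u=0$ and $d\in\partial B$. The graph is parametrized by $t\mapsto(t-\Pi_B(t),\Pi_B(t))$, where $\Pi_B$ is the projection onto $B$. The directional derivative of $\Pi_B$ at $d$ is the projection onto the half-space $T_B(d)$. So the tangent cone of the graph is, after the exchange, the normal cone graph of a half-space. The graph is definable in $\mathbb R_{\exp}$, and item 3 of Proposition 21 applies. ∎

For spectral polyhedra, the equivalence of items 1 and 2 also follows from [MaS25]. For $1<p<2$ and $r\ge2$, the Schatten ball has a $C^1$ boundary that is not $C^2$, so it is not $C^2$-cone reducible.

**Example 23 ($F$ can behave better than $f$).** The following variant of the example in [KK02] is smooth away from the origin. On $\mathbb C$, let $\phi(\rho e^{i\omega})=\rho^2\cos3\omega$. This function is $C^{1,1}$, and for $\rho>0$,

$$
\det\nabla^2\phi=-14\cos^23\omega-9\sin^23\omega<0.
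$$

So $\nabla\phi$ is a positively homogeneous covering of the punctured plane whose derivative has bounded inverse. Lifting segments shows that $\nabla\phi$ is regular at $0$. It is also even, hence not locally injective.

Now let

$$
f(u)=\phi(u_1+e^{2\pi i/3}u_2+e^{-2\pi i/3}u_3)+(u_1+u_2+u_3)^2.
$$

This function is symmetric and weakly convex, and it fails the DR property at $(0,0)$. It is smooth wherever the entries of $u$ are not all equal, and at the other points $(u,\nabla f(u))$ has a collision. By Theorem 20, the induced function on $\mathcal S^3$ has the DR property everywhere.

The hypothesis at collision-free points cannot be dropped. Translate $\phi$ to a point of $\mathbb R^2$ with distinct entries, cut it off smoothly, symmetrize, and add a large multiple of $\|u\|^2$. By Proposition 16, the resulting convex spectral function on $\mathcal S^2$ fails the DR property.

**Remark 24 (KKT systems).** Let $F$ be as in Theorem 22, and consider $\min_p\psi(p)+F(A(p))$, where $\psi$ and $A:\mathbb R^m\to\mathcal E$ are $C^2$. Apply Lemma 4 to

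$$
\Phi(p,x,s)=\big(\nabla\psi(p)+A'(p)^*s,\ x-A(p)\big).
$$

It follows that the Aubin property and strong regularity of the canonically perturbed KKT system are equivalent at every KKT point, whether or not that point is a local minimizer.
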